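# The Exact Feature Count of Perturbed Calibration: Hyperbolic Secant Noise Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding hyperbolic secant (sech) noise to a classifier's scores makes its calibration functions analytic, so that they can be fitted with few features. We ask whether any other noise does the same, and show that one does only if it contains sech noise as an independent summand. Let a score in a convex body $\mathcal F\subset\mathbb R^d$ be perturbed by $hN$, where $N$ has an arbitrary law. As $h,\varepsilon\to0$, the least number of fixed features that approximate every calibration function to accuracy $\varepsilon$ is
$$(1+o(1))\,\operatorname{vol}(\mathcal F)\operatorname{vol}(\Omega^\circ)\Big(\frac{\log(1/\varepsilon)}{2\pi h}\Big)^d .$$
Here $\Omega$ is the set of vectors along which $N$ has a (possibly tilted) sech summand, and $\Omega^\circ$ is its polar. The constant is infinite for Gaussian, Laplace and bounded noise. For scalar scores, the sech law is its unique minimizer at a given variance. For second-order calibration, the product sech kernel is within a factor $4/\pi$ of the best noise with the same covariance.

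## 1 Introduction

The calibration function of a classifier can be arbitrarily rough, which makes it hard to measure or correct. Ciosek et al. (2026a) proposed to regularize it by adding a little noise, with density proportional to $\operatorname{sech}(x/h)$, to the deployed score. Ciosek, Rafiee, Ghiassian and Felicioni (2026b) showed that the resulting first- and second-order calibration functions are analytic in a strip of width proportional to $h$. One space of low-degree polynomials therefore serves every classifier. Their estimator and their second-order Platt scaling both rest on this fact.

In that work the sech kernel is a design choice for which the proof succeeds. Is the choice forced? A smoother noise, or features adapted to it, might do better.

We answer this by computing, for every noise law, how many features are needed asymptotically. The answer depends on the noise only through the sech variables that can be split off from it. The rest of the noise degrades the predictor and, to leading order, saves no features.

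**Contributions.**

1. **A converse to analyticity** (Lemma 2): if smoothing by $N$ keeps all denominators away from zero at a complex point, then $N$ has a tilted sech summand.
2. **The exact feature count** (Proposition 1): matching upper and lower bounds for all noise laws, all linear feature spaces and all dimensions.
3. **Necessity and optimality** (Corollaries 1 and 2): a count of order $(h^{-1}\log(1/\varepsilon))^d$ requires sech summands, and for $d=1$ pure sech noise is optimal.
4. **Platt scaling** (Corollary 3): the product sech kernel is nearly optimal for second-order and multiclass scores.

## 2 Setup

The original score $S_{\rm orig}$ lies in a compact convex set $\mathcal F\subset\mathbb R^d$ with nonempty interior. It is distributed jointly with a response $U\in[0,1]$, and their joint law is arbitrary. The deployed score and its calibration function are
$$S=S_{\rm orig}+hN,\qquad \eta(t)=\mathbb E[U\mid S=t].$$
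The noise $N$ is independent of $(S_{\rm orig},U)$. It has law $\nu$ and characteristic function $\varphi(\omega)=\mathbb Ee^{i\omega\cdot N}$. We assume no density, symmetry or moments.

Second-order calibration is the case $d=2$ with $\mathcal F=\{(m,\sigma^2):0\le\sigma^2\le m(1-m)\}$. Its two calibration functions correspond to $U=Y^{(1)}$ and $U=Y^{(1)}Y^{(2)}$, where $Y^{(1)},Y^{(2)}$ are conditionally independent labels of one input. In either case $\mathbb E[U\mid S_{\rm orig}]$ can be any measurable function into $[0,1]$.

**Definition 1 (Feature count).** For $2\le q\le\infty$, let $D_q(h,\varepsilon)$ be the least dimension of a real vector space $V$ of bounded Borel functions on $\mathcal F$ such that, for every law of $(S_{\rm orig},U)$,
$$\inf_{v\in V}\big\|(\eta(S)-v(S))\mathbf 1\{S\in\mathcal F\}\big\|_{L^q}\le\varepsilon .$$
If there is no such space, $D_q=\infty$.

**Intuitions.** The space $V$ could consist of polynomials, splines or bucket indicators. It may depend on $\nu,h,\varepsilon$, but not on the classifier. Its dimension governs the estimation error of a regression on $V$, while $\varepsilon$ bounds the approximation error. The case $q=2$ is root-mean-square error and $q=\infty$ is uniform error, so $D_2\le D_q\le D_\infty$.

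**Truncation.** Ciosek et al. (2026b) truncate the kernel to a rectangle $\mathcal R\supset\mathcal F$, using a normalizer $Z(s)$ that is bounded below on $\mathcal F$. Their model with score law $\mu$ is our model with score law proportional to $\mu/Z$, conditioned on $S\in\mathcal R$. Conditioning leaves $\eta$ and the uniform error unchanged, and can only increase the $L^q$ error. The truncated feature count thus lies between $D_2$ and $D_\infty$, and Proposition 1 applies to it too.

Throughout, $\Lambda=\log(1/\varepsilon)$.

## 3 The Sech Body and Analyticity

**Key insight: the denominator decides.** A calibration function is a ratio of two convolutions. Gaussian noise makes both of them entire, but the denominator can vanish very near the real axis, and division then recreates high frequencies. We show that a sech summand is the only thing that prevents such zeros.

### 3.1 The sech body

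For $|\theta|<\pi/2$, let $Z_\theta$ have the tilted sech density
$$q_\theta(x)=\tfrac12\cos\theta\;e^{\theta x}\operatorname{sech}(\pi x/2).$$
Then
$$\mathbb Ee^{iuZ_\theta}=\frac{\cos\theta}{\cos(\theta+iu)},\qquad \operatorname{Var}Z_\theta=\sec^2\theta. \tag{1}$$
The noise with density $\operatorname{sech}(x)/\pi$ is $\frac\pi2Z_0$.

**Definition 2 (Sech body).** The sech body $\Omega$ of $N$ is the set of $y\in\mathbb R^d$ such that
$$N\overset{\rm law}=yZ_\theta+N'$$
for some $|\theta|<\pi/2$ and some $N'$ independent of $Z_\theta$. Its polar is $\Omega^\circ=\{\xi:|\xi\cdot y|\le1\text{ for all }y\in\Omega\}$.

Both $\theta$ and $N'$ may depend on $y$.

### 3.2 The analyticity lemma and its converse

The three lemmas below are proved in Appendix A. The first is the argument of Ciosek et al. (2026b), applied along one direction and with a tilt.

**Lemma 1 (Analyticity).** Let $y\in\Omega$, and let $0\le a\le p$ be bounded Borel functions on $\mathbb R^d$ with $p>0$. For every $t$, the functions $(\nu*a)(t+\zeta y)$ and $(\nu*p)(t+\zeta y)$ extend holomorphically to $|\operatorname{Im}\zeta|<1$. The second has no zeros there, and
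$$\Big|\frac{\nu*a}{\nu*p}(t+\zeta y)\Big|\le\sec\big(\tfrac\pi2\operatorname{Im}\zeta\big).$$

Let $\mathcal P$ be the set of real trigonometric polynomials $p\ge1$ with frequencies in $\mathbb Q^d$. For $p\in\mathcal P$, the function $\nu*p$ is again a trigonometric polynomial, so it is defined on $\mathbb C^d$.

**Lemma 2 (Converse).** If $(\nu*p)(iy)\ne0$ for all $p\in\mathcal P$, then $y\in\Omega$.

For $p\in\mathcal P$, expand the periodic function $1/(\nu*p)$ as $\sum_\omega c_\omega(p)e^{i\omega\cdot t}$. Note that $|c_\omega(p)|\le1$. For $R>1$ put
$$K_R=\operatorname{conv}\Big\{\frac{\omega}{\log(R/|c_\omega(p)|)}:\ p\in\mathcal P,\ c_\omega(p)\neq0\Big\}.$$
This set records which frequencies division can create, and at what amplitude.

**Lemma 3 (Duality).** The set $\Omega$ is compact, convex and symmetric. For every $R>1$, the closure of $K_R$ contains $\Omega^\circ$.

## 4 Main Theoretical Result

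**Proposition 1 (Exact feature count).** For every noise law and every $q\in[2,\infty]$,
$$\lim_{h,\varepsilon\to0}\Big(\frac h{\log(1/\varepsilon)}\Big)^dD_q(h,\varepsilon)=\frac{\operatorname{vol}(\mathcal F)\operatorname{vol}(\Omega^\circ)}{(2\pi)^d}\in(0,\infty].$$
The limit is joint: no relation between $h$ and $\varepsilon$ is required.

**Origin of the constant.** By Lemma 1, a frequency $\xi$ is damped to below about $\varepsilon$ unless $h|\xi\cdot y|\le\Lambda$ for all $y\in\Omega$. The remaining frequencies fill $(\Lambda/h)\Omega^\circ$. Local Fourier series use one feature per volume $(2\pi)^d$ of position and frequency, which gives the upper bound (Appendix A.4).

**The lower bound.** For a general noise, we cannot assume that the calibration functions fill out a ball of analytic functions. We show instead that they nearly form an algebra. A space that approximates all of them to accuracy $\varepsilon$ also approximates suitable $k$-fold products to accuracy $CR^k\varepsilon^{1-\gamma}$, where $\gamma>0$ is arbitrary and $R$ depends only on $\gamma$. Multiplication adds frequencies, so by Lemma 3 products reach essentially all of $(\Lambda/h)\Omega^\circ$. We turn these products into localized wave packets and count them (Appendix B).

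**Scope.** The proposition concerns features fixed in advance. It does not bound the risk of estimators that adapt their features to the data or divide one estimate by another. For uniform error, the lower bound persists if the linear fit is followed by clipping or by a logistic link (Remark 1).

## 5 Necessity and Optimality of the Sech Perturbation

The volume of $\Omega^\circ$ is finite exactly when $\Omega$ spans $\mathbb R^d$. This gives the following.

**Corollary 1 (Necessity).** The bound $D_q(h,\varepsilon)=O((\Lambda/h)^d)$ holds as $h,\varepsilon\to0$ if and only if $N$ has a tilted sech summand along each of $d$ linearly independent directions. Otherwise it fails along every sequence $h,\varepsilon\to0$.

**Corollary 2 (Optimality for scalar scores).** Let $d=1$ and $\mathcal F=[0,1]$, and write $\Omega=[-b,b]$. Then $hD_q/\Lambda\to1/(\pi b)$. Moreover:

1. If $N$ has standard deviation $s\in(0,\infty)$, then $b\le s$. Equality holds exactly when $N$ is distributed as a translate of $sZ_0$.
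2. If $b>0$, some noise $bZ_\theta$ has the same asymptotic feature count as $N$, and no larger Bayes risk for any classifier and any decision problem.

*Proof.* The limit is Proposition 1. Write $N=bZ_\theta+N'$. By (1), $s^2=b^2\sec^2\theta+\operatorname{Var}N'$, which gives the first claim.

The sech body of $bZ_\theta$ contains $b$ and lies inside that of $N$, so the two bodies coincide. Any decision rule based on $S_{\rm orig}+hN$ can be simulated from $S_{\rm orig}+hbZ_\theta$ by adding $hN'$. This gives the second claim. ∎

Table 1 lists some examples, which are verified in Appendix A.5.

| Noise | $b$ | Features at equal variance, relative to sech |
|---|---|---|
| Density $\operatorname{sech}(x)/\pi$ | $\pi/2$ | $1$ |
| Standard logistic | $\pi/2$ | $2/\sqrt3$ |
| Standard Cauchy | $1$ | (infinite variance) |
| Gaussian, Laplace, or bounded | $0$ | $\infty$ |

*Table 1: The largest sech summand of some scalar noises.*

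## 6 Second-Order and Multiclass Platt Scaling

For independent coordinates with density $\operatorname{sech}(x)/\pi$, Appendix A.5 gives $\Omega^\circ=[-2/\pi,2/\pi]^d$. The second-order feasible region has area $1/6$. Second-order Platt scaling on that region therefore needs
$$(1+o(1))\,\frac{2}{3\pi^4}\,\frac{\log^2(1/\varepsilon)}{h^2}$$
features. On the rectangle $[0,1]\times[0,\frac14]$ the constant is $\pi^{-4}$. For comparison, the polynomial approximation bound of Ciosek et al. (2026b), with the strip width chosen there, calls for at least $(16/\pi^2)(\Lambda/h)^2$ features on this rectangle. That is $16\pi^2\approx158$ times the optimum.

Changing the noise can save much less. For a noise with finite nonsingular covariance $\Sigma$, set
$$\kappa=\operatorname{vol}(\Omega^\circ)\sqrt{\det\Sigma}.$$
At a fixed covariance the feature count is proportional to $\kappa$. The product sech kernel has $\kappa=2^d$.

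**Corollary 3 (Near-optimality of the product kernel).** If $d=2$, every noise has $\kappa\ge\pi$. In every dimension, every noise has $\kappa\ge(2/\sqrt{2\pi e})^d$.

The proof is in Appendix A.6. The second bound covers scores of any dimension, such as vectors of class probabilities. It says that a noise with covariance $s^2I$ is matched, in asymptotic feature count, by product sech noise with standard deviation $\sqrt{2\pi e}\,s<4.14\,s$.

## 7 Related Work

**Perturbed calibration.** Ciosek et al. (2026a) introduced the sech perturbation, bounded two derivatives of the calibration function, and argued for this kernel over a truncated Gaussian. The closest work is Ciosek et al. (2026b), which proves analyticity and applies it to the higher-order calibration of Ahdritz et al. (2025). Those authors note that their zero-free argument does not automatically cover Gaussian noise. Both papers prove sufficiency for one kernel. We know of no earlier characterization of the suitable noises, or lower bound on the number of features.

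**Widths of analytic classes.** The function $D_q$ is essentially the inverse of a Kolmogorov width. For the unit ball of bounded holomorphic functions on a given domain, the asymptotics are the subject of Kolmogorov's problem. It was solved in one variable by Erokhin, Babenko and others, and in several variables by Zakharyuta and Nivoche. Bandtlow and Nivoche (2022) give the history and a new proof. Our upper bound is a standard construction of this kind. Our lower bound does not follow from these results, since no domain is given and the functions need not be analytic.

**Borrowed tools.** The trace argument in Appendix B follows Landau (1967). The wave packets are modelled on the peak sections of Tian (1990) and Donaldson (1996). Denominators are merged by the identity of Feynman (1949). The sech kernel is the symmetrized Poisson kernel of a strip (Widder, 1961), and Lemma 2 is a relative of the representation of positive harmonic functions there. The tilted laws $q_\theta$ form one of the exponential families of Morris (1982).

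**Optimal noise.** The second part of Corollary 2 is a comparison of experiments in the sense of Blackwell (1953). It resembles the universal optimality of the geometric mechanism in differential privacy (Ghosh et al., 2012).

## 8 Conclusion

To leading order, the number of features needed to recalibrate a noisy classifier is determined by the sech summands of the noise. A noise without them cannot reach the order $(h^{-1}\log(1/\varepsilon))^d$, however smooth it is. The kernel already in use is optimal for scalar scores and nearly optimal in higher dimensions. Appendix C lists what remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $N=yZ_\theta+N'$ and let $\nu'$ be the law of $N'$. For real $\zeta$,
$$(\nu*p)(t+\zeta y)=\int q_\theta(\zeta-z)\,(\nu'*p)(t+zy)\,dz,$$
and likewise for $a$. The right side is holomorphic for $|\operatorname{Im}\zeta|<1$, because $q_\theta$ is holomorphic there and decays exponentially.

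For $|v|<\pi/2$ we have $|\arg\operatorname{sech}(u+iv)|=|\arctan(\tanh u\tan v)|\le|v|$. So the argument of $e^{-i\theta\operatorname{Im}\zeta}q_\theta(\zeta-z)$ has absolute value at most $\frac\pi2|\operatorname{Im}\zeta|$. Therefore
$$|(\nu*p)(t+\zeta y)|\ge\cos\big(\tfrac\pi2\operatorname{Im}\zeta\big)\int|q_\theta(\zeta-z)|\,(\nu'*p)(t+zy)\,dz .$$
The last integral is positive. Since $0\le a\le p$, it is at least $|(\nu*a)(t+\zeta y)|$. ∎

### A.2 Proof of Lemma 2

On real trigonometric polynomials with rational frequencies, define $\mathcal Lp=(\nu*p)(iy)$. Every strictly positive one is a positive multiple of a member of $\mathcal P$. Their image under $\mathcal L$ is thus a convex cone in $\mathbb C$ that contains $1$ and omits $0$. Hence there is $\theta$ with
$$\operatorname{Re}(e^{-i\theta}\mathcal Lp)\ge0$$
for all $p>0$, and by a limit for all $p\ge0$.

We can take $|\theta|<\pi/2$. If $\mathcal L$ is real-valued, the cone is $(0,\infty)$ and $\theta=0$ works. Otherwise the cone contains a neighbourhood of $1$, which forces $\cos\theta>0$.

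The complex-linear extension of this positive functional is
$$p\mapsto\tfrac12\big[e^{-i\theta}(\nu*p)(iy)+e^{i\theta}(\nu*p)(-iy)\big].$$
It sends $e^{-i\omega\cdot t}$ to $\varphi(\omega)\cos(\theta+i\omega\cdot y)$. Applying it to $|\sum_jz_je^{-i\omega_j\cdot t}|^2$ shows that
$$\omega\mapsto\varphi(\omega)\cos(\theta+i\omega\cdot y)/\cos\theta \tag{2}$$
is positive definite on $\mathbb Q^d$, and by continuity on $\mathbb R^d$. By Bochner's theorem it is the characteristic function of some $N'$. Now (1) gives $y\in\Omega$. ∎

### A.3 Proof of Lemma 3

**Symmetry and compactness.** Symmetry holds because $-Z_\theta$ has the law of $Z_{-\theta}$. If $y\in\Omega$ with tilt $\theta$, then (1) gives
$$|\varphi(\omega)|\le\Big(1+\frac{\sinh^2(\omega\cdot y)}{\cos^2\theta}\Big)^{-1/2}\le\operatorname{sech}(\omega\cdot y). \tag{3}$$
Since $|\varphi|\ge\frac12$ near $0$, the set $\Omega$ is bounded.

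If $y_k\in\Omega$ tend to $y\ne0$, then (3) keeps their tilts away from $\pm\pi/2$. Along a subsequence the characteristic functions (2) converge to a continuous limit of the same form. Lévy's continuity theorem gives $y\in\Omega$. As $0\in\Omega$, the set is closed.

**A criterion.** We claim that $y\in\Omega$ if and only if
$$\sup_\omega|c_\omega(p)|e^{s|\omega\cdot y|}<\infty\quad\text{for all }p\in\mathcal P,\ 0<s<1. \tag{4}$$

Let $y\in\Omega$. By Lemma 1 with $a=1$, the average over a period cube in $t$ of $e^{-i\omega\cdot(t+\zeta y)}/(\nu*p)(t+\zeta y)$ is holomorphic for $|\operatorname{Im}\zeta|<1$. It equals $c_\omega(p)$ for real $\zeta$, hence for all $\zeta$. Taking $\zeta=\pm is$ gives (4).

Conversely, assume (4). The coefficients $c_\omega(p)$ also decay faster than any power of $|\omega|$. Interpolating between these two bounds gives $\sum_\omega|c_\omega(p)|e^{s|\omega\cdot y|}<\infty$ for every $s<1$. Multiplying absolutely convergent series,
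$$(\nu*p)(isy)\sum_\omega c_\omega(p)e^{-s\omega\cdot y}=1 .$$
Lemma 2 gives $sy\in\Omega$, and closedness gives $y\in\Omega$.

**Conclusion.** Condition (4) is preserved under convex combinations, so $\Omega$ is convex. The set $K_R$ is symmetric, because $c_{-\omega}=\overline{c_\omega}$. If $y\in K_R^\circ$, then $|c_\omega(p)|\le Re^{-|\omega\cdot y|}$ for all $p$ and $\omega$, so $y\in\Omega$. The bipolar theorem gives $\Omega^\circ\subset K_R^{\circ\circ}=\overline{K_R}$. ∎

### A.4 Proof of the upper bound in Proposition 1

We may assume that $q=\infty$ and that $\Omega$ spans $\mathbb R^d$. Fix $\gamma\in(0,1)$. Taking enough points from a countable dense subset of $\Omega$, choose $y_1,\dots,y_k\in\Omega$ such that $H(\xi)=\max_j|\xi\cdot y_j|$ is a norm with
$$\operatorname{vol}\{H\le1\}\le(1+\gamma)\operatorname{vol}(\Omega^\circ).$$
Rescale by $L=1/h$, so that $S_{\rm orig}\in L\mathcal F$ and $S=S_{\rm orig}+N$.

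**Step 1: Reduction to Lemma 1.** By (3), $\varphi$ is integrable, so $\nu$ has a bounded continuous density. Add to $S_{\rm orig}$ an independent Gaussian with covariance $\tau I$. The resulting calibration function $\eta_\tau$ is a ratio as in Lemma 1. As $\tau\to0$, it tends to $\eta$ wherever the density of $S$ is positive.

Uniform approximants of the $\eta_\tau$ from one finite-dimensional space are bounded, so a subsequence converges. It therefore suffices to approximate the ratios of Lemma 1. We write $\eta$ for such a ratio.

**Step 2: Localization.** Put $\lambda=\max_j|y_j|^2/(2\gamma)$. Let $Q$ be a cube of side $\ell$, and let $Q'$ be the concentric cube of side $\ell'=\ell+4\sqrt\lambda$. Let $\chi$ be the convolution of $\mathbf 1_{Q'}$ with the Gaussian density of covariance $(\lambda/\Lambda)I$. Then:

- $\chi$ is entire, and its translates by $\ell'\mathbb Z^d$ sum to $1$;
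- $1-\chi\le2d\varepsilon^2$ on $Q$;
- $|\chi(t+isy_j)|\le\varepsilon^{-\gamma}\chi(t)$ for real $t$ and $|s|\le1$.

Since $0\le\eta\le1$, the periodization of $\chi\eta$ over $\ell'\mathbb Z^d$ is within $2d\varepsilon^2$ of $\eta$ on $Q$.

**Step 3: Truncation.** The Fourier coefficient of this periodization at $\xi\in(2\pi/\ell')\mathbb Z^d$ is $\ell'^{-d}\int\chi\eta\,e^{-i\xi\cdot t}dt$. Shift $t$ by $\pm i(1-\gamma)y_j$, as in A.3. Lemma 1 bounds the coefficient by $C_\gamma\varepsilon^{-\gamma}e^{-(1-\gamma)H(\xi)}$.

Keep the frequencies with $H(\xi)\le\frac{1+2\gamma}{1-\gamma}\Lambda$. The other terms sum to $O(\Lambda^d\varepsilon^{1+\gamma})$. For small $\varepsilon$, the total error on $Q$ is at most $\varepsilon$.

**Step 4: Counting.** Cover $L\mathcal F$ by $(1+o(1))L^d\operatorname{vol}(\mathcal F)/\ell^d$ disjoint cubes of side $\ell$, and use the retained real Fourier modes on each. Counting lattice points gives
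$$\limsup\,(h/\Lambda)^dD_\infty\le(1+\gamma)\Big(\frac{\ell'}{\ell}\cdot\frac{1+2\gamma}{1-\gamma}\Big)^d\frac{\operatorname{vol}(\mathcal F)\operatorname{vol}(\Omega^\circ)}{(2\pi)^d}.$$
Let $\ell\to\infty$ and then $\gamma\to0$. ∎

### A.5 Examples

Let $y\in\Omega$ and suppose that $\mathbb Ee^{|u\cdot N|}<\infty$. By independence, both of $\mathbb Ee^{\pm(u\cdot y)Z_\theta}$ are finite. Hence $|\theta\pm u\cdot y|<\pi/2$, and so
$$|u\cdot y|<\pi/2. \tag{5}$$

- For Gaussian or bounded noise, (5) gives $\Omega=\{0\}$. For Laplace noise, $\varphi$ decays polynomially, so (3) gives $\Omega=\{0\}$.
- For product sech noise, $\Omega$ contains $\frac\pi2$ times each coordinate vector. Applying (5) to all $\|u\|_\infty<1$ gives $\|y\|_1\le\pi/2$. Thus $\Omega^\circ=[-2/\pi,2/\pi]^d$.
- For logistic noise, $\varphi(\omega)=\pi\omega/\sinh(\pi\omega)=\operatorname{sech}(\pi\omega/2)\varphi(\omega/2)$, so $b\ge\pi/2$. Applying (5) to all $|u|<1$ gives equality. The variance is $\pi^2/3$.
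- For Cauchy noise, $e^{-|\omega|}\cosh\omega=\frac12(1+e^{-2|\omega|})$ is a characteristic function, so $b\ge1$. Equality follows from (3).

### A.6 Proof of Corollary 3

For $y\in\Omega$, (1) gives $(\xi\cdot y)^2\le\operatorname{Var}(\xi\cdot N)$. Hence $\Omega^\circ$ contains the ellipsoid $\{\xi^\top\Sigma\xi\le1\}$. For $d=2$ its area is $\pi/\sqrt{\det\Sigma}$, which proves the first claim.

For the second claim we may assume that $\Omega$ spans $\mathbb R^d$. Then it is the unit ball of a norm $\|\cdot\|$, and $N$ has a bounded continuous density $k$. For real $\zeta$ we have $q_\theta(z+\zeta)\ge e^{\theta\zeta-\pi|\zeta|/2}q_\theta(z)$. Convolving gives $k(x+\zeta y)\ge e^{\theta\zeta-\pi|\zeta|/2}k(x)$ for $y\in\Omega$ with tilt $\theta$. Take $y=v/\|v\|$ and average over $\zeta=\pm\|v\|$:
$$\tfrac12\big(k(x+v)+k(x-v)\big)\ge e^{-\pi\|v\|/2}k(x).$$
Integrating in $v$ gives $1/\sup k\ge(2/\pi)^d\,d!\operatorname{vol}(\Omega)$.

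Kuperberg (2008) proved that every symmetric convex body satisfies $\operatorname{vol}(\Omega)\operatorname{vol}(\Omega^\circ)\ge\pi^d/d!$. So $1/\sup k\ge2^d/\operatorname{vol}(\Omega^\circ)$. The entropy of $N$ is at least $\log(1/\sup k)$ and at most the Gaussian value $\log((2\pi e)^{d/2}\sqrt{\det\Sigma})$. Comparing these two bounds finishes the proof. ∎

## Appendix B: Matching Lower Bound on the Feature Count

It suffices to treat $q=2$. Fix $\gamma\in(0,\frac13)$. Choose $r\in(0,\frac12)$ so small that, in each half of the disc $|\zeta|<\frac12$, the real diameter has harmonic measure at least $1-\gamma$ from every point with $|\zeta|\le r$. Set $R=2e/r$. This number depends only on $\gamma$.

Next fix finitely many pairs $(p_j,\omega_j)$ with $p_j\in\mathcal P$ and $c_j=c_{\omega_j}(p_j)\ne0$. Put
$$l_j=\log(R/|c_j|),\qquad K=\operatorname{conv}\{\omega_j/l_j\},\qquad M=\max_j\sup p_j .$$
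We will prove
$$\liminf\,(h/\Lambda)^dD_2\ge(1-3\gamma)^d\,\frac{\operatorname{vol}(\mathcal F)\operatorname{vol}(K)}{(2\pi)^d}. \tag{6}$$
Every compact subset of the interior of $K_R$ lies in such a polytope $K$. By Lemma 3, the supremum of $\operatorname{vol}(K)$ is therefore at least $\operatorname{vol}(\Omega^\circ)$, whether this is finite or not. Letting $\gamma\to0$ in (6) then completes the proof of Proposition 1.

Rescale by $L=1/h$ as before, and let $V$ be a finite-dimensional space satisfying Definition 1. Constants $c,C>0$ may depend on $\nu$, $\mathcal F$ and the choices just made, but not on $L,\varepsilon,V$. Every $o(\cdot)$ refers to $L,\Lambda\to\infty$ and is uniform in the frequencies, lattice shifts and signs introduced below.

### Step 1: Test functions

Let $G^+$ and $G$ be the sets of points of $L\mathcal F$ at distance more than $\sqrt L$ and $2\sqrt L$, respectively, from its boundary. Then $\operatorname{vol}(G)=(1+o(1))L^d\operatorname{vol}(\mathcal F)$.

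Choose a smooth function $0\le\chi\le1$, supported in $L\mathcal F$, with $\|\chi\|_{C^2}\le C$ and with $\chi=1$ at all points of $L\mathcal F$ at distance at least $1$ from the boundary. On $G^+$ define the averaging operator
$$\mathcal Ka=\frac{\nu*(\chi a)}{\nu*\chi}.$$
It is linear and positive, and $\mathcal K1=1$. On $G^+$, the derivatives of $\nu*((1-\chi)a)$ of order at most two are bounded by $C\|a\|_{C^2}\Pr(|N|\ge\sqrt L-1)$. Hence
$$\|\mathcal Ka-\nu*a\|_{C^2(G^+)}\le o(1)\,\|a\|_{C^2(\mathbb R^d)}. \tag{7}$$

We measure distance from $V$ by the seminorm
$$[f]=\inf_{v\in V+iV}L^{-d/2}\|f-v\|_{L^2(G)}\le C\sup_G|f| .$$

Let $\frac12\le p\le M+1$ and $0\le a\le p$. Give $S_{\rm orig}$ a density proportional to $\chi p$, and let $\mathbb E[U\mid S_{\rm orig}]=a/p$. Then $\eta=\mathcal Ka/\mathcal Kp$ on $G$, and the density of $S$ is at least $cL^{-d}$ there. So $[\eta]\le C\varepsilon$. Applying this to half the positive part and half the negative part of a real function $a$ gives
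$$[\mathcal Ka/\mathcal Kp]\le C\varepsilon\qquad\text{whenever }|a|\le1,\ \ \tfrac12\le p\le M+1. \tag{8}$$

### Step 2: Products

We claim that for all $k\ge0$, all complex functions $|a_i|\le1$ and all $1\le p_i\le M$,
$$\Big[\prod_{i=1}^k\frac{\mathcal Ka_i}{\mathcal Kp_i}\Big]\le CR^k\varepsilon^{1-\gamma}, \tag{9}$$
with $C$ independent of $k$. The case $k=0$ is (8) with $a=p=1$.

**Powers.** Let $A=\mathcal Ka$ and $B=\mathcal Kp$, with $a$ real, $|a|\le1$ and $1\le p\le M$. The map
$$\Phi(\zeta)=\frac A{B-\zeta A}=\sum_{k\ge1}\zeta^{k-1}(A/B)^k$$
is holomorphic from the unit disc to $L^2(G)$. So $\log[\Phi(\zeta)]$ is subharmonic.

For $|\zeta|\le\frac12$ we have $[\Phi(\zeta)]\le C$. If $\zeta$ is also real, (8) applied to $p-\zeta a$ gives $[\Phi(\zeta)]\le C\varepsilon$. The maximum principle in each half-disc gives $[\Phi(\zeta)]\le C\varepsilon^{1-\gamma}$ for $|\zeta|\le r$. By Cauchy's estimate,
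$$[(A/B)^k]\le Cr^{-k}\varepsilon^{1-\gamma}.$$

**Distinct factors.** Let $A_i=\mathcal Ka_i$ and $B_i=\mathcal Kp_i$, first with the $a_i$ real. Let $s_i$ be independent uniform signs, and let $w$ be uniform on the probability simplex. Polarization and Feynman's identity read
$$\prod_iA_i=\frac{k^k}{k!}\,\mathbb E\Big(s_1\cdots s_k\Big(\frac1k\sum_is_iA_i\Big)^k\Big),\qquad \prod_i\frac1{B_i}=\mathbb E\Big(\sum_iw_iB_i\Big)^{-k}.$$
The functions $k^{-1}\sum s_ia_i$ and $\sum w_ip_i$ satisfy the hypotheses of the bound for powers. Thus $[\prod A_i/B_i]\le C(e/r)^k\varepsilon^{1-\gamma}$. Splitting complex $a_i$ into real and imaginary parts costs a further factor $2^k$. This proves (9).

### Step 3: Approximate exponentials

Define
$$g_j(t)=\frac1{c_j}\operatorname{avg}_x\frac{e^{-i\omega_j\cdot x}}{\big(\mathcal K\,p_j(\cdot+x)\big)(t)},$$
where $x$ ranges over a period cube of $p_j$. With convolution by $\nu$ in place of $\mathcal K$, this would be exactly $e^{i\omega_j\cdot t}$. By (7),
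$$g_j(t)=\exp\big(i\omega_j\cdot t+e_j(t)\big),\qquad\|e_j\|_{C^2(G^+)}=o(1). \tag{10}$$

Let $k_j\ge0$ be integers and let $u$ be a bounded complex function. Expand the averages and the exponential series, and apply (9) to each term. This gives
$$\Big[e^{\mathcal Ku}\prod_jg_j^{k_j}\Big]\le C\varepsilon^{1-\gamma}\exp\Big(R\|u\|_\infty+\sum_jk_jl_j\Big). \tag{11}$$
We will take $k_j$ of order $\Lambda$, so the errors $k_je_j$ need not be small. The next step lets us cancel them to first order at the points of a lattice.

### Step 4: Interpolation

Write $Jf(x)=(f(x),\nabla f(x))\in\mathbb C^{d+1}$. We claim that the following holds for each sufficiently large constant $\ell$, once $L$ is large. Let $\Gamma\subset G^+$ be a subset of a translate of $\ell\mathbb Z^d$, and let $(z_x)_{x\in\Gamma}$ be vectors in $\mathbb C^{d+1}$. Then there is $u$ with
$$J(\mathcal Ku)(x)=z_x\ \ (x\in\Gamma),\qquad\|u\|_{C^2}\le C\max_x|z_x|. \tag{12}$$

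The map $w\mapsto J(\nu*w)(0)$ from $C_c^\infty$ to $\mathbb C^{d+1}$ is onto. Otherwise a nonzero constant-coefficient operator of order at most one would annihilate $\nu$. A nonzero affine function times $\varphi$ would then vanish identically, although $\varphi\ne0$ near $0$.

Fix a linear right inverse $z\mapsto w_z$, with all supports in the ball of radius $r_0$ about $0$. For $\ell>2r_0$, the terms of
$$u=\sum_{x\in\Gamma}w_{z_x}(\cdot-x)$$
have disjoint supports. Hence $\|u\|_{C^2}\le C\max|z_x|$, and for $x\in\Gamma$,
$$|J(\nu*u)(x)-z_x|\le C\Pr(|N|\ge\ell-r_0)\max_{x'}|z_{x'}|,$$
with $C$ independent of $\ell$.

By (7), for large $\ell$ and $L$ the linear map $(z_x)\mapsto(J(\mathcal Ku)(x))$ is within $\frac12$ of the identity in the maximum norm. Its inverse has norm at most $2$, which proves (12).

Fix such an $\ell$, large enough that also $\varphi(\omega)\ne0$ for $|\omega|\le2\pi/\ell$.

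### Step 5: Wave packets

Let $Q=[-\ell/2,\ell/2)^d$ and
$$\Psi(t)=\sum_{i=1}^d\big(\cos(2\pi t_i/\ell)-1\big).$$
By the choice of $\ell$, we have $\Psi=\nu*\psi$ for a trigonometric polynomial $\psi$. On $Q$ we have $-C|t|^2\le\Psi(t)\le-c|t|^2$. Set
$$\beta=\frac{\gamma\Lambda}{R\|\psi\|_\infty},\qquad W=\alpha\,e^{\beta\Psi}\mathbf 1_Q,\qquad W_{x,\xi}(t)=e^{i\xi\cdot t}W(t-x),$$
where $\alpha\le C\Lambda^{d/4}$ makes $\|W\|_2=1$.

Fix $\xi\in(1-3\gamma)\Lambda K$ and $x_0\in Q$. Write $\xi$ as a nonnegative combination of the $\omega_j$ using the definition of $K$, and round the coefficients down. This gives integers $k_j\ge0$ with
$$\sum_jk_jl_j\le(1-3\gamma)\Lambda,\qquad\Big|\xi-\sum_jk_j\omega_j\Big|\le C .$$
By (7) and (10), on $G^+$,
$$e^{\beta\mathcal K\psi(\cdot-x_0)}\prod_jg_j^{k_j}=\exp\big(i\xi\cdot t+\beta\Psi(t-x_0)+E(t)\big),$$
where $\operatorname{Re}E$ and the first and second derivatives of $E$ are all $o(\Lambda)$.

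Let $\Gamma$ consist of the points $x\in x_0+\ell\mathbb Z^d$ whose cubes $x+Q$ meet $G$. For large $L$ these cubes lie in $G^+$. Take any signs $s_x=\pm1$. By (12) there is $u$ with $\|u\|_{C^2}=o(\Lambda)$ such that
$$e^{(E+\mathcal Ku)(x)}=s_x,\qquad\nabla(E+\mathcal Ku)(x)=0\qquad(x\in\Gamma).$$
The prescribed data are $o(\Lambda)$ because the imaginary part of each value can be taken in $[0,2\pi)$. Define
$$f=\alpha\,e^{\mathcal K(\beta\psi(\cdot-x_0)+u)}\prod_jg_j^{k_j}.$$

On the one hand, $f$ is close to $V+iV$. By (11),
$$[f]\le C\Lambda^{d/4}\varepsilon^{1-\gamma}e^{\gamma\Lambda+o(\Lambda)+(1-3\gamma)\Lambda}=\varepsilon^{\gamma-o(1)}=o(1).$$

On the other hand, $f$ is close to a sum of wave packets. By (7), the second derivatives of $E+\mathcal Ku$ are $o(\Lambda)$. Taylor's theorem gives
$$f(t)=s_xW_{x,\xi}(t)\exp\big(o(\Lambda)|t-x|^2\big)\qquad\text{on }x+Q .$$
Substituting $t=x+z/\sqrt\Lambda$,
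$$\|f-s_xW_{x,\xi}\|^2_{L^2(x+Q)}\le C\int e^{-c|z|^2}\big(e^{o(1)|z|^2}-1\big)^2dz=o(1).$$
There are $O(L^d)$ cubes. Combining the two estimates, for every choice of signs,
$$\Big[\sum_{x\in\Gamma}s_xW_{x,\xi}\Big]=o(1). \tag{13}$$

### Step 6: Counting

Let $P$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto $\{v\mathbf 1_G:v\in V+iV\}$. Its rank is at most $\dim V$. Square (13) and average over independent signs. The cross terms vanish, leaving
$$\sum_{x\in x_0+\ell\mathbb Z^d}\|(I-P)(\mathbf 1_GW_{x,\xi})\|_2^2=o(L^d).$$
Now integrate over $x_0\in Q$. We have $\int\|\mathbf 1_GW_{x,\xi}\|_2^2\,dx=\operatorname{vol}(G)$ and $P(\mathbf 1_GW_{x,\xi})=PW_{x,\xi}$. Hence
$$\int_{\mathbb R^d}\|PW_{x,\xi}\|_2^2\,dx=\operatorname{vol}(G)-o(L^d),$$
uniformly for $\xi\in(1-3\gamma)\Lambda K$.

For a unit vector $v\in L^2(\mathbb R^d)$, Plancherel's theorem gives $\iint|\langle v,W_{x,\xi}\rangle|^2\,d\xi\,dx=(2\pi)^d$. Summing over an orthonormal basis of the range of $P$,
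$$(2\pi)^d\dim V\ge\iint\|PW_{x,\xi}\|_2^2\,dx\,d\xi\ge(1-o(1))\,L^d\operatorname{vol}(\mathcal F)\,\big((1-3\gamma)\Lambda\big)^d\operatorname{vol}(K).$$
This is (6). ∎

**Remark 1 (Link functions).** Take $q=\infty$ and replace $v$ by $g(v)$ in Definition 1, where $g$ is clipping to $[0,1]$ or the logistic function. With $a,p$ as in (8) and $\zeta$ real and small, $\frac12+\zeta\mathcal Ka/\mathcal Kp$ is a calibration function. So $[g^{-1}(\frac12+\zeta\mathcal Ka/\mathcal Kp)]\le C\varepsilon$.

The function $g^{-1}$ is analytic near $\frac12$ and has nonzero derivative there. The half-disc argument of Step 2, applied to the first Taylor coefficient in $\zeta$, gives (8) with $\varepsilon^{1-\gamma}$ in place of $\varepsilon$. This costs a factor $(1-\gamma)^d$ in (6), so the limiting lower bound is unchanged.

## Appendix C: Open Questions

1. In the plane, the infimum of $\kappa$ lies in $[\pi,4]$. We do not know whether the product sech kernel attains it.
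2. When $\Omega$ does not span $\mathbb R^d$, Proposition 1 shows only that the normalized count diverges. How fast does it diverge for a given noise?
3. Bucketing has a finite feature count even at $\varepsilon=0$, so Corollary 1 cannot extend to all non-additive perturbations. Which of them achieve the order $(\Lambda/h)^d$?
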